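# Optimal Coverage Accuracy from a Single Run of Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampled Newton-Raphson and quasi-Newton iterations deliver an M-estimate and a confidence interval in one run. Forneron (2022) proved that the coverage error of the interval tends to zero. This paper shows that one run can reach the smallest possible order of coverage error. The update is kept, the batches come from a subsample that is renewed from time to time, and the endpoints are read from the draws by extrapolation. If the loss has $J+1$ Lipschitz derivatives with $p>2$ moments, batches of size $n$ give a one-sided error of $n^{-\min(J,p-2)/2+o(1)}$. No root-$n$ confidence limit has a better exponent. The tuning does not involve $J$ or $p$. For smooth problems with all moments, the error is therefore below every power of $n$, and this remains true with batches of size $n^{1/2+\eta}$. The intervals are asymptotically equivalent to Wald intervals, the data may be discrete, and the cost is nearly linear in $n$.

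## 1 Introduction

Applied researchers turn to the bootstrap for two reasons. It spares them the sandwich formula, and it can give more accurate intervals than the normal approximation. In nonlinear models both benefits are expensive, because each replication is a new estimation. Forneron and Ng (2020) and Forneron (2022) obtain the first benefit cheaply. They resample inside a Newton-type optimizer and use its iterates as bootstrap draws. The main theorem of Forneron (2022) gives coverage $1-\alpha+o(1)$. The second benefit is not obtained: even for a sample mean, the one-sided error of that interval can be of exact order $n^{-1/2}$.

This paper obtains the second benefit from a single run, to every order that the model permits. Let $m$ be the batch size. Suppose the loss has $J+1$ Lipschitz derivatives with $J+2$ moments, and the function of interest has $J$ Lipschitz derivatives. The proposed limits then have coverage error at most
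$$n^{1/2+o(1)}\,m^{-(J+1)/2},$$
Monte Carlo error included. The case $J=1$ is the smoothness assumed by Forneron (2022). For $m=n$ the bound is $n^{-J/2+o(1)}$, which is minimax up to the $o(1)$. Theorem 2 covers every combination of smoothness and moments with the same tuning. It needs no continuity of the data distribution and no convexity of the resampled objectives.

The key observation concerns a run whose batches come from $N$ of the $n$ observations. Add Gaussian noise to its $t$-statistic so that the limiting variance does not depend on $N$. Every higher-order term in the distribution is then a polynomial in $1/N$ with no constant term. One linear combination over $N$, with known coefficients, removes all these terms. Some coefficients are negative, but the combination turns out to be a distribution function up to a negligible error. The confidence limit is a draw from it.

The limits are randomized, and the results are asymptotic in fixed dimension. The extrapolation coefficients are large, and no claim is made about performance at moderate $n$.

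**Outline of the paper.** Section 2 recalls resampled optimization. Section 3 gives the algorithm, explains it in a simple case and discusses related methods. Section 4 states the results and Section 5 specializes them. Appendices A and B contain the proofs.

## 2 Setting and Overview of Resampled Optimization

The observations $z_1,\dots,z_n$ are iid, $\theta\in\mathbb R^{d_\theta}$, and $\hat\theta_n$ minimizes $Q_n(\theta)=n^{-1}\sum_iq(z_i,\theta)$ over a set $\Theta$. Write $G(\theta)=\mathbb E\nabla q(z_i,\theta)$ and $H(\theta)=\mathbb E\nabla^2q(z_i,\theta)$. The true value $\theta^\dagger$ solves $G(\theta^\dagger)=0$, and the target is a scalar $h^\dagger=h(\theta^\dagger)$. With $H=H(\theta^\dagger)$, define $\sigma>0$ and the standardized influence function $\psi$ by
$$\sigma\psi(z)=-\nabla h(\theta^\dagger)H^{-1}\nabla q(z,\theta^\dagger),\qquad \mathbb E\psi(z_i)^2=1.$$
Thus $\sigma^2$ is the sandwich variance.

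At iteration $b$, a resampled objective $Q^{(b)}$ has gradient $G^{(b)}$ and Hessian $H^{(b)}$. For a fixed learning rate $\gamma\in(0,1]$, the update is
$$\theta_b=\theta_{b-1}-\gamma P_bG^{(b)}(\theta_{b-1}),\qquad P_b=\mathcal P(\hat H_b).\tag{1}$$
The map $\mathcal P$ is the safeguarded inverse of Forneron (2022), with cutoff $\underline\lambda>0$. It equals $(A'A)^{-1/2}$ if $\lambda_{\min}(A'A)>\underline\lambda^2$, and $(A'A+\underline\lambda^2I)^{-1/2}$ otherwise. All results below hold for both of the following choices.

- **Resampled Newton-Raphson (rNR):** $\hat H_b=H^{(b)}(\theta_{b-1})$.
- **Resampled quasi-Newton (rQN):** $\hat H_1=H^{(1)}(\theta_0)$. Afterwards, column $j\equiv b\pmod{d_\theta}$ of $\hat H_{b-1}$ is replaced by the Hessian-vector product $H^{(b)}(\theta_{b-1})e_j$.

The second choice is Forneron's least-squares update, with coordinate directions in place of past steps.

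Forneron (2022) couples the draws with an AR(1) process. Its variance is $\phi(\gamma)=\gamma^2/[1-(1-\gamma)^2]$ times the bootstrap variance. His Theorem 1 shows that the average of $B$ draws is equivalent to $\hat\theta_n$ if $\min(m,B)/\sqrt n\to\infty$. His Theorem 2 shows that rescaled quantiles are first-order valid and that, with four moments, standard errors are consistent. Both assume that every resampled Hessian is uniformly positive definite.

## 3 Algorithm and Intuition

Batches are formed with iid weights $w_{ib}$ of mean $1$ and variance $v=n/m$. For $m=n$, one can use Gaussian, exponential or Poisson reweighting. For any $m\le n$, one can take $w_{ib}=v\cdot\mathrm{Poisson}(1/v)$. This is sampling with replacement, with a Poisson batch size whose mean is at most $m$. Below, $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $\zeta_\alpha=\Phi^{-1}(\alpha)$.

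**Algorithm 1 (Extrapolated Estimation and Inference).**

1) **Inputs.** Choose $\theta_0,\gamma,\underline\lambda,m$, integers $\mathrm{burn},L,R,K$, and small $\delta,\tau>0$. For $k=0,\dots,K$, set
$$N_k=n-k\lfloor\delta n/K\rfloor,\qquad s_k=\frac n{N_k},\qquad \tau_k^2=1+\tau^2-s_k,\qquad c_k=\prod_{j\ne k}\frac{s_j}{s_j-s_k}.$$

2) **Run.** For $k=0,\dots,K$ and $r=1,\dots,R$, perform one *epoch*. Draw a *pool* $I\subset\{1,\dots,n\}$ of size $N_k$ uniformly at random. From the current iterate, make $\mathrm{burn}+L$ updates (1), using fresh weights and
$$Q^{(b)}(\theta)=\frac1{N_k}\sum_{i\in I}w_{ib}\,q(z_i,\theta).$$
Retain the last $L$ draws and let $\operatorname{avg}$ denote the average over them. Record
$$\bar h_{kr}=\operatorname{avg}h(\theta_b),\qquad \hat\sigma_{kr}^2=\frac{N_k}{v\,\phi(\gamma)}\operatorname{avg}\,[h(\theta_b)-\bar h_{kr}]^2.$$

3) **Estimation.** Report the average $\bar\theta$ of all retained draws. The standard error is $\hat\sigma/\sqrt n$, where $\hat\sigma$ averages the $\hat\sigma_{kr}$.

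4) **Inference.** Draw $\xi$ uniformly on $(0,1)$ and define
$$\Psi_\alpha(t)=\sum_{k=0}^K\frac{c_k}R\sum_{r=1}^R\Phi\left(\frac{\sqrt n\,(t-\bar h_{kr})/\hat\sigma_{kr}-\zeta_\alpha\sqrt{1+\tau^2}}{\tau_k}\right).$$
The upper confidence limit of level $\alpha$ is $U_\alpha=\min\{t:\Psi_\alpha(t)\ge\xi\}$. The equal-tailed interval of level $1-\alpha$ is $[U_{\alpha/2},U_{1-\alpha/2}]$.

The data, pools, weights and $\xi$ are independent, and $\mathbb P$ refers to all of them. If an update is undefined or some $\hat\sigma_{kr}$ vanishes, set $\bar\theta=\theta_0$ and every $(\bar h_{kr},\hat\sigma_{kr})=(0,1)$.

The $c_k$ are Lagrange extrapolation coefficients, so
$$\sum_kc_kf(s_k)=f(0)\quad\text{for every polynomial $f$ of degree at most }K.\tag{2}$$
In particular they sum to one. Hence $\Psi_\alpha$ is continuous with limits $0$ and $1$, and $U_\alpha$ is well defined.

**A worked example.** The following formal calculation motivates step 4. Consider a mean with known unit variance and cumulants $\kappa_j$. Suppose that each epoch returns its pool mean exactly. Then $W_k=\sqrt n(\bar h_{kr}-h^\dagger)$ has variance $s_k$ and $j$th cumulant $\kappa_js_k^{j-1}n^{1-j/2}$. For an independent $Z\sim\mathcal N(0,1)$,
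$$\mathbb Ee^{\mathrm iu(W_k+\tau_kZ)}=e^{-(1+\tau^2)u^2/2}\left[1+\frac{(\mathrm iu)^3\kappa_3s_k^2}{6\sqrt n}+\frac{(\mathrm iu)^4\kappa_4s_k^3}{24n}+\frac{(\mathrm iu)^6\kappa_3^2s_k^4}{72n}+\cdots\right].$$
The choice of $\tau_k$ makes the first factor free of $k$. By (2), summing against $c_k$ replaces the bracket by $1$. This gives $\mathbb E\Psi_\alpha(h^\dagger)\approx1-\alpha$. If $\Psi_\alpha$ is monotone, the same expectation equals $\mathbb P(U_\alpha\le h^\dagger)$. Section 4 justifies both steps for the actual Markov chain, with its estimated standard errors and finitely many moments.

### 3.1 Comparison with other methods

The $k$-step bootstrap of Davidson and MacKinnon (1999) and Andrews (2002) starts from a converged estimate and reproduces the refinements of the ordinary bootstrap. The closest recent work is the studentized cheap bootstrap of He, Lam and Yan (2026). Like Algorithm 1, it obtains standard errors from an inner layer of resampling. Its error is $O(n^{-1})$ for one-sided intervals and $O(n^{-2})$ for symmetric two-sided intervals. With $m=n$, Theorem 2 improves on these rates when $\min(J,p-2)$ exceeds $2$ and $4$, respectively.

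Any fixed order can be reached by inverting Edgeworth expansions (Hall, 1983) or by iterating the bootstrap (Beran, 1987; Hall and Martin, 1988). The former needs model-specific algebra. The latter adds a nested layer of simulation for each order, and Chang and Hall (2015) show that the usual shortcut of one inner draw loses the gain. The standard theory for both assumes Cramér's condition, which excludes discrete data (Hall, 1992). Algorithm 1 has two layers whatever the order, and it does not need that condition.

Several ingredients are classical. The $c_k$ are the generalized jackknife coefficients of Schucany, Gray and Owen (1971). Bickel and Yahav (1988) and Bertail (1997) extrapolate resampling distributions in the resample size. Extrapolation to a noiseless experiment underlies SIMEX (Cook and Stefanski, 1994) and the multiscale bootstrap. Combined with a double bootstrap, the latter has error $O(n^{-2})$ in the normal model (Shimodaira, 2014). Randomization and smoothing are established remedies for discreteness (Stevens, 1950; Lahiri, 1993), and expectations of smooth functions can be expanded without Cramér's condition (Götze and Hipp, 1978). The work specific to this paper is the polynomial coupling of the optimizer, the exact cancellation for its self-studentized output, and the inversion of the signed mixture (Propositions 1–3).

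## 4 Statistical Properties of Extrapolated rNR and rQN

The first subsection studies the draws within an epoch. The second derives the estimation and inference theorems. The third shows that the coverage rate cannot be improved.

### 4.1 Convergence and Coupling

**Assumption 1.** Let $J\ge1$ be an integer, let $p>2$, and let $M,d_0,d_1,\underline\lambda_H,\overline\lambda_H$ be positive constants. On the closed ball $\Theta$ with center $\theta^\dagger$ and radius $d_1$:

i. The derivatives of $q(z,\cdot)$ of orders $1,\dots,J+1$ exist, are bounded by $F(z)$ and are $F(z)$-Lipschitz, where $\mathbb EF(z_i)^p\le M$.

ii. The eigenvalues of $H(\theta)$ lie in $[\underline\lambda_H,\overline\lambda_H]$.

iii. The derivatives of $h$ of orders $1,\dots,J$ exist, are bounded by $M$ and are $M$-Lipschitz. Also $\sigma\ge1/M$.

iv. $\|\theta_0-\theta^\dagger\|\le d_0$, $\;3d_0(\overline\lambda_H/\underline\lambda_H)^{1/2}<d_1$, and $\gamma\overline\lambda_H/2<\underline\lambda<\underline\lambda_H$.

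Only the population objective has to be convex, and the starting value need not be consistent.

**Assumption 2.** For some fixed $\eta\in(0,1/2]$:

i. $n^{1/2+\eta}\le m\le n$, $\;n^{1+\eta}/m\le L\le n$, and $n^\eta\le R\le n$.

ii. $\mathrm{burn}/\log n\to\infty$, $\;\mathrm{burn}\le L$, and $d_\theta$ divides $\mathrm{burn}+L$.

iii. $\mathbb E|w_{ib}|^l\le C_lv^{l-1}$ for every integer $l\ge1$.

iv. $K\to\infty$, $\;\tau\to0$, $\;\delta/\tau^2\to0$, and $K\log(K/\delta)=o(\log n)$.

All the weights listed in Section 3 satisfy iii. Condition iv holds for $K=\lceil\log\log n\rceil$, $\tau=1/K$ and $\delta=K^{-3}$. Nothing in Assumption 2 depends on $J$ or $p$.

With the smallest permitted $L$ and $R$, the run has $B=n^{1+2\eta+o(1)}/m$ iterations. With Poisson weights, it evaluates derivatives at $n^{1+2\eta+o(1)}$ observations in expectation. If $m$ is a fixed power of $n$ above $\sqrt n$ and $\eta$ is small, then $B=o(\sqrt n)$.

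Since $|c_k|=(N_k/\lfloor\delta n/K\rfloor)^K/[k!(K-k)!]$, we have for large $n$
$$\Gamma:=\sum_k|c_k|\le(4K/\delta)^K=n^{o(1)},\qquad \tau^{-2}\le\delta^{-1}=n^{o(1)},\qquad 0\le s_k-1\le2\delta,\qquad \tfrac12\tau^2\le\tau_k^2\le\tau^2.\tag{3}$$

The intermediate results assume in addition that, for some fixed $\epsilon\in(0,1/2)$,
$$F(z_i)\le n^{1/2-\epsilon}\quad\text{almost surely.}\tag{T}$$
The theorems do not assume (T).

All statements are for large $n$, and the problem may change with $n$. Constants $C$ and order symbols are uniform over problems satisfying Assumption 1 with given constants. They may depend on $d_\theta$, $\epsilon$ and the tuning. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The run has polynomial length, so bounds that hold w.o.p. do so simultaneously over all iterations.

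Consider one epoch, with pool $I$ of size $N$, and restart the iteration count at $b=0$. Let $X_b$ stack the entries of
$$\nabla^jQ^{(b)}(\theta^\dagger)-\mathbb E\nabla^jq(z_i,\theta^\dagger),\qquad j=1,\dots,J+1.$$
For a constant $\varrho<1$ close enough to one, put
$$\nu_b=\max\Big\{\varrho^b,\ \max_{1\le j\le b}\varrho^{b-j}\|X_j\|\Big\},\qquad x_b^\star=-\gamma\sum_{j=0}^{b-1}(1-\gamma)^jH^{-1}G^{(b-j)}(\theta^\dagger).$$

**Lemma 1.** *Under Assumptions 1–2 and (T), w.o.p. all iterates lie in $\Theta$ and $\|\theta_b-\theta^\dagger\|\le C\nu_b$.*

The next result extends Forneron's AR(1) coupling to every order.

**Proposition 1.** *Suppose Assumptions 1–2 and (T) hold. There are polynomials $\tilde h_b$ in $(X_1,\dots,X_b)$, without constant term, such that w.o.p.*
$$\|\theta_b-\theta^\dagger-x_b^\star\|\le C\nu_b^2,\qquad |h(\theta_b)-h^\dagger-\tilde h_b|\le C\nu_b^{J+1}.$$
*Their degrees and their sums of absolute coefficients are at most $C$. The coefficients are nonrandom and are the same in every epoch, whatever the pool size.*

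Drop the indices $k,r$ and define
$$\Lambda=\frac{\sqrt n}N\sum_{i\in I}\psi(z_i),\qquad \tilde h=\operatorname{avg}\tilde h_b,\qquad \tilde\sigma^2=\frac N{v\phi(\gamma)}\operatorname{avg}(\tilde h_b-\tilde h)^2.$$

**Lemma 2.** *Under Assumptions 1–2 and (T), there is $\kappa>0$ such that w.o.p., in every epoch,*
$$|\sqrt n(\bar h_{kr}-h^\dagger)/\sigma-\Lambda|+|\hat\sigma_{kr}/\sigma-1|+|\sqrt n\,\tilde h/\sigma-\Lambda|+|\tilde\sigma/\sigma-1|\le n^{-\kappa}.$$

### 4.2 Large Sample Estimation and Inference

Define
$$\omega=\begin{cases}m^{-1/2}&\text{if }p\ge J+2,\\ \sqrt n/m&\text{otherwise.}\end{cases}$$
In both cases $\omega\le n^{-\eta}$, and $\omega=n^{-1/2}$ when $m=n$. The next two propositions correspond to the two steps of the worked example.

**Proposition 2.** *Under Assumptions 1–2 and (T),*
$$\sup_{0<\alpha<1}|\mathbb E\Psi_\alpha(h^\dagger)-(1-\alpha)|\le n^{o(1)}\sqrt{n/m}\;\omega^J.$$

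To describe the shape of $\Psi_\alpha$, let $\Lambda_0=n^{-1/2}\sum_{i=1}^n\psi(z_i)$ and
$$S_\alpha(u)=\Psi_\alpha\Big(h^\dagger+\frac\sigma{\sqrt n}\big[\Lambda_0+\zeta_\alpha\sqrt{1+\tau^2}+\tau u\big]\Big).$$
Define $u_0>0$ by $u_0^2=\log n\cdot\min\{(\tau^2/\delta)^{1/4},\log n\}$. Since $u_0^2/\log n\to\infty$, the number $\beta=\Gamma e^{-u_0^2/8}$ is negligible.

**Proposition 3.** *Under Assumptions 1–2 and (T), there is $\kappa'\in(0,1)$ such that w.o.p., for all $\alpha$ with $|\zeta_\alpha|\le\log n$:*

i. *$|S_\alpha(u)-\mathbf 1\{u>0\}|\le\beta$ for $|u|\ge u_0$;*

ii. *$|S_\alpha'(u)/\varphi(u)-1|\le n^{-\kappa'}$ for $|u|\le u_0$.*

The first theorem shows that the modifications cost nothing at first order.

**Theorem 1 (Large Sample Estimation).** *Under Assumptions 1–2, for each fixed $\alpha\in(0,1)$,*
$$\sqrt n(\bar\theta-\hat\theta_n)=o_p(1),\qquad \hat\sigma=\sigma+o_p(1),\qquad U_\alpha=h(\hat\theta_n)+\frac{\sigma\zeta_\alpha}{\sqrt n}+o_p(n^{-1/2}).$$

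The second is the main result.

**Theorem 2 (Large Sample Inference).** *Under Assumptions 1–2, uniformly over $\alpha$ with $|\zeta_\alpha|\le\log n$,*
$$\big|\mathbb P\big(h(\theta^\dagger)\le U_\alpha\big)-\alpha\big|\le n^{o(1)}\Big(n^{1-p/2}+\sqrt{n/m}\;\omega^J\Big).$$
*For each fixed $\alpha\in(0,1)$, the same bound holds for $|\mathbb P(U_{\alpha/2}\le h(\theta^\dagger)\le U_{1-\alpha/2})-(1-\alpha)|$. The bounds are uniform over problems satisfying Assumption 1 with given constants.*

Substituting for $\omega$ gives three special cases.

**Corollary 1.** *Under Assumptions 1–2, the coverage errors in Theorem 2 are:*

i. *at most $n^{-\min(J,p-2)/2+o(1)}$ if $m=n$;*

ii. *at most $n^{1-p/2+o(1)}$ for every permitted $m$, if Assumption 1 holds for every $J$;*

iii. *$O(n^{-A})$ for every $A$ and every permitted $m$, if Assumption 1 holds for every $J$ and $p$.*

*In ii and iii, $F$ and $M$ may depend on $J$ and $p$.*

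### 4.3 Optimality of the Rate

A limit that equals $+\infty$ with probability $\alpha$ and $-\infty$ otherwise has exact coverage. A lower bound must therefore restrict attention to informative limits.

Let $\mathcal M$ be the following class of problems. Take $d_\theta=2$ and $q(z,\theta)=\|z-\theta\|^2/2$. The data satisfy $\|\mathbb Ez_i\|\le2$, $\operatorname{var}(z_i)\ge I/2$ and $\mathbb E\|z_i\|^p\le M_0$, for a large enough constant $M_0$. The function of interest is $h(y_1,y_2)=y_1+g(y_2)$, where the derivatives of $g$ of orders $1,\dots,J+1$ are bounded by one. With $\theta_0=0$ and $\underline\lambda=3/4$, these problems satisfy Assumption 1 with common constants.

**Theorem 3 (Lower Bound).** *Fix $\alpha\in(0,1)$. Let $U$ be any sequence of confidence limits, possibly randomized and depending on $h$, such that $\sqrt n(U-h^\dagger)$ is bounded in probability uniformly over $\mathcal M$. Then*
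$$\sup_{\mathcal M}|\mathbb P(h^\dagger\le U)-\alpha|\ge n^{-\min(J,p-2)/2-o(1)}.$$

Thus neither unlimited computation nor knowledge of $J$ and $p$ improves the one-sided exponent in Corollary 1 i. The proof uses two standard devices: contamination, as in Bahadur and Savage (1956), and moment matching, as in Lepski, Nemirovski and Spokoiny (1999). See Hall and Jing (1995) for earlier uniform coverage bounds.

## 5 Three Examples

**Example 1: a Lipschitz Hessian.** With $J=1$ and $p=3$, the error is at most $n^{1/2+o(1)}/m$. This attaches a rate to the requirement $\sqrt n/m\to0$ in Forneron (2022). One more derivative and one more moment give $n^{-1+o(1)}$ at $m=n$.

**Example 2: least squares.** Let $q=(y-x'\theta)^2/2$, with $\mathbb Exx'$ nonsingular, $h$ smooth and $\sigma>0$. If $\|x\|^2+\|xy\|$ has $p>2$ moments, Corollary 1 ii gives the error $n^{1-p/2+o(1)}$. Heteroskedasticity and misspecification are allowed. For comparison, take $x=1$, $\gamma=1$ and $n$ out of $n$ resampling in the original algorithm. Its draws are then bootstrap means and its interval is the percentile interval. For skewed continuous data with enough moments, the one-sided error of that interval has exact order $n^{-1/2}$ (Hall, 1992, Chapter 3).

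**Example 3: logit with dummy regressors.** Let $q=\log(1+e^{x'\theta})-yx'\theta$, with $x$ bounded and $\mathbb Exx'$ nonsingular. Suppose that $\theta^\dagger$ exists, $h$ is smooth and $\sigma>0$. For any starting value and suitably small $\underline\lambda$ and $\gamma$, Assumption 1 holds for all $J$ and $p$. The coverage error is below every power of $n$, even when the data have finite support.

## 6 Conclusion

One run of a resampled Newton-type optimizer can give an efficient estimate together with confidence limits whose one-sided coverage error has the optimal exponent. The run adapts to the available smoothness and moments. Two questions remain open. The first is whether variance reduction can offset the large extrapolation coefficients at realistic sample sizes. The second is whether the result extends to quasi-Newton directions computed from past steps, which are not smooth functions of the batches.

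## Appendix A: Preliminary Results

Besides the inequalities of Hoeffding and Bernstein, the proofs use two published results.

*Rosenthal (1970).* For independent centered $Y_i$ and $l\ge2$,
$$\mathbb E\Big|\sum_iY_i\Big|^l\le C_l\Big[\Big(\sum_i\mathbb EY_i^2\Big)^{l/2}+\sum_i\mathbb E|Y_i|^l\Big].$$

*Höglund (1978).* Let $a_1,\dots,a_n$ be real numbers, not all zero, with sum zero. Let $S$ be the sum of a sample of size $fn$ drawn from them without replacement, where $0<f<1$. The Kolmogorov distance between the law of $S$ and $\mathcal N(0,f(1-f)\sum a_i^2)$ is at most
$$\frac C{\sqrt{f(1-f)}}\cdot\frac{\sum|a_i|^3}{(\sum a_i^2)^{3/2}},$$
where $C$ is absolute.

Write $Y\prec b_n$ if, for every $c>0$, $|Y|\le n^cb_n$ w.o.p. By Markov's inequality, this holds whenever the $L_l$ norms satisfy $\|Y\|_l\le C_lb_n$ for all $l$. Put $T=n^{1/2-\epsilon}$ and $a=\sqrt n/m$. Assumption 2 gives $m^{-1/2}\le a\le n^{-\eta}$ and $v/L\le n^{-\eta}$.

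**Lemma A1.** *Under Assumptions 1–2 and (T), the following hold in every epoch.*

i. *$\|X_b\|\prec a$, $\;L^{-1}\sum_{b=1}^{\mathrm{burn}+L}\|X_b\|^2\prec1/m$, and $\mathbb E\|X_b\|^{2J+2}\le C\omega^{2J}/m$.*

ii. *W.o.p., $N^{-1}\sum_{i\in I}|w_{ib}|F(z_i)\le C$. For each fixed $\epsilon_0>0$, w.o.p. $\sup_\Theta\|H^{(b)}(\theta)-H(\theta)\|\le\epsilon_0$.*

iii. *With $y_b=\nabla h(\theta^\dagger)x_b^\star/\sigma$,*
$$\sqrt n\Big\|\operatorname{avg}x_b^\star+\frac1N\sum_{i\in I}H^{-1}\nabla q(z_i,\theta^\dagger)\Big\|\prec n^{-\eta/2},$$
$$\frac N{v\phi(\gamma)}\operatorname{avg}(y_b-\operatorname{avg}y_b)^2-1\prec n^{-\eta/2}+n^{-\epsilon}.$$

**Proof.** Condition on the pool, whose observations are iid. By (T), $\mathbb EF^l\le CT^{l-2}$ for $l\ge2$. Rosenthal's inequality gives
$$\frac1N\sum_{i\in I}f(z_i)-\mathbb Ef\prec\begin{cases}n^{-1/2}&\text{if }|f|\le CF,\\ n^{-\epsilon}&\text{if }|f|\le CF^2.\end{cases}\tag{A.1}$$
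Now let $|f|\le CF$. Since $v/N\le2/m$, the same inequality gives
$$\mathbb E\Big|\frac1N\sum_{i\in I}w_{ib}f(z_i)-\mathbb E[w_{ib}f(z_i)]\Big|^l\le C_l\big(m^{-l/2}+m^{1-l}\mathbb EF^l\big)\le C_l\frac{a^{l-2}}m.\tag{A.2}$$
This also holds with $|w_{ib}|$ in place of $w_{ib}$.

The first claim in i follows because $1/m\le a^2$. For the third claim, take $l=2J+2$. The last bound in (A.2) covers the case $\omega=a$. If $p\ge J+2$, use the middle bound with $\mathbb EF^{2J+2}\le CT^J\le Cm^J$.

The first claim in ii follows from (A.2) and $\mathbb E|w_{ib}|\le C$. It implies that $H^{(b)}(\cdot)-H(\cdot)$ is $C$-Lipschitz. Applying (A.2) at the points of a finite net of $\Theta$ proves the second claim.

For the remaining claims, let $\mathbb E^\star$ condition on the data and the pool. Work on the event $N^{-1}\sum_IF(z_i)^2\le C$, which holds w.o.p. by (A.1). The variables
$$Y_b=\frac{\sqrt m}N\sum_{i\in I}(w_{ib}-1)f(z_i)$$
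are conditionally iid and centered. The calculation in (A.2) gives $\mathbb E^\star|Y_b|^l\le C_lv^{l/2-1}$. For sums over at most $2L$ indices and any lag $j\ge0$, the conditional norms satisfy
$$\Big\|\frac1L\sum_bY_b\Big\|_l\le\frac{C_l}{\sqrt L},\qquad \Big\|\frac1L\sum_b(Y_bY_{b+j}-\mathbb E^\star Y_bY_{b+j})\Big\|_l\le C_l\sqrt{\frac vL}.\tag{A.3}$$
Both bounds follow from Rosenthal's inequality and $v\le L$. For the second, use $\mathbb E^\star|Y_bY_{b+j}|^l\le C_lv^{l-1}$. If $j\ge1$, first split the sum by the parity of $\lfloor b/j\rfloor$, so that each part has independent terms.

Each entry of $X_b$ is a term of the first type in (A.1) plus $m^{-1/2}Y_b$. So (A.3) with $j=0$ proves the second claim in i.

Each coordinate of $x_b^\star$, and also $y_b$, has the form
$$[1-(1-\gamma)^b]\,\frac1N\sum_{i\in I}f(z_i)+\frac\gamma{\sqrt m}\sum_{j=0}^{b-1}(1-\gamma)^jY_{b-j}.$$
For retained $b$, the factor $(1-\gamma)^b$ is negligible. By (A.3) and Minkowski's inequality, the average of the second term is $\prec(mL)^{-1/2}$. This proves the first claim in iii.

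Finally take $f=\psi$. Up to a negligible error, the first term is constant in $b$, and the average square of the second has conditional mean $\phi(\gamma)(v/N)N^{-1}\sum_I\psi(z_i)^2$. Expand this square as a double geometric sum. By (A.3) and Minkowski's inequality, its deviation from the conditional mean is $\prec m^{-1}\sqrt{v/L}$. The square of the average is $\prec1/(mL)$. Since $N/v\le m$, applying (A.1) to $\psi^2$ finishes the proof. ∎

**Lemma A2.** *Suppose Assumption 1 holds. Condition the law of $z_i$ on $F(z_i)\le T$, and let $\theta^\dagger_T,\sigma_T$ be the resulting parameters. The new law satisfies (T), and it satisfies Assumption 1 with constants independent of $n$. Moreover,*
$$\|\theta_T^\dagger-\theta^\dagger\|\le CT^{1-p},\qquad \sigma_T-\sigma=o(1).$$
*Samples of size $n$ from the two laws can be coupled to agree except with probability $nMT^{-p}$.*

**Proof.** The coupling follows from $\mathbb P(F>T)\le MT^{-p}$. For $j=1,2$ and $|f|\le F^j$, conditioning changes $\mathbb Ef$ by at most $CT^{j-p}$. Hence $G(\cdot)$ and $H(\cdot)$ change by at most $CT^{1-p}$, uniformly on $\Theta$. By strong convexity, the new objective has an interior minimizer within $CT^{1-p}$ of $\theta^\dagger$. The case $j=2$ and the Lipschitz conditions give $\sigma_T-\sigma=o(1)$. The inequalities relating the constants in Assumption 1 iv are strict. They therefore survive a small change of the constants and a small reduction of the ball. ∎

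## Appendix B: Proofs for the Main Results

**Proof of Lemma 1.** Work on the event of Lemma A1 ii, with a small $\epsilon_0\le1$ to be chosen. Assume also that $\|X_b\|\le\epsilon_0$ throughout the run, which holds w.o.p. Then $\|\hat H_b\|\le C$, so the eigenvalues of $P_b$ lie in $[1/C,1/\underline\lambda]$.

Let $V(\theta)=\mathbb E[q(z_i,\theta)-q(z_i,\theta^\dagger)]$. With $x=\theta-\theta^\dagger$, we have on $\Theta$
$$\tfrac12\underline\lambda_H\|x\|^2\le V\le\tfrac12\overline\lambda_H\|x\|^2,\qquad \underline\lambda_H\|x\|\le\|G\|\le\overline\lambda_H\|x\|.$$
In particular, $\sqrt V$ is $C$-Lipschitz. The set $\mathcal V=\{\theta\in\Theta:V\le\overline\lambda_Hd_0^2/2\}$ contains the starting value of the run. It lies within distance $d_0(\overline\lambda_H/\underline\lambda_H)^{1/2}$ of $\theta^\dagger$.

Suppose $\theta=\theta_{b-1}\in\mathcal V$, and let $\theta^+=\theta-\gamma P_bG(\theta)$. Then
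$$\|\theta^+-\theta\|\le2\|x\|,\qquad \|\theta_b-\theta^+\|\le C(\|X_b\|+\epsilon_0\|x\|).$$
By Assumption 1 iv, both $\theta^+$ and $\theta_b$ lie in $\Theta$ if $\epsilon_0$ is small. Taylor's theorem and $\|P_bG\|^2\le G'P_bG/\underline\lambda$ give
$$V(\theta^+)\le V(\theta)-\gamma\Big(1-\frac{\gamma\overline\lambda_H}{2\underline\lambda}\Big)G(\theta)'P_bG(\theta)\le(1-1/C)V(\theta).$$
For small $\epsilon_0$, there is therefore $\rho<1$ such that
$$\sqrt{V(\theta_b)}\le\rho\sqrt{V(\theta_{b-1})}+C\|X_b\|.$$
Reducing $\epsilon_0$ once more ensures $\theta_b\in\mathcal V$. By induction, the whole run stays in $\mathcal V$.

Choose $\varrho<1$ with $\varrho>\rho$ and $\varrho^{J+1}>1-\gamma$. Iterating the last display from the start of an epoch gives $\|\theta_b-\theta^\dagger\|\le C\nu_b$. ∎

**Proof of Proposition 1.** Work on the event of Lemma 1 and put $x_b=\theta_b-\theta^\dagger$. We have $\nu_0=1$, $\nu_b\le1$ and $\nu_{b-1}\le\nu_b/\varrho$. Hence
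$$\sum_{j=0}^b(1-\gamma)^j\nu_{b-j}^l\le C\nu_b^l\qquad(1\le l\le J+1).\tag{B.1}$$

Expand $G^{(b)}(\theta^\dagger+x)$ to degree $J$ in $x$. The result is a polynomial in $(x,X_b)$ with no constant term and with linear part $Hx+G^{(b)}(\theta^\dagger)$. By Lemma A1 ii, the remainder is $O(\|x\|^{J+1})$. Likewise, $H^{(b)}(\theta^\dagger+x)$ is a polynomial with constant term $H$, plus $O(\|x\|^J)$.

Since $\underline\lambda<\underline\lambda_H$, the map $\mathcal P$ is analytic near $H$, with $\mathcal P(H)=H^{-1}$. It is also globally bounded. Its Taylor polynomial of degree $J-1$ at $H$ therefore has error $O(\|A-H\|^J)$ on bounded sets.

For $b\ge d_\theta$, every column of $\hat H_b$ comes from the last $d_\theta$ iterations of the current epoch. Substituting the three expansions in (1) gives
$$x_b=(1-\gamma)x_{b-1}-\gamma H^{-1}G^{(b)}(\theta^\dagger)+\mathcal R_b(x,X)+O(\nu_b^{J+1}).\tag{B.2}$$
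Here $\mathcal R_b$ is a polynomial in $x_{b-d_\theta},\dots,x_{b-1}$ and $X_{b-d_\theta+1},\dots,X_b$. Its degree and coefficients are bounded, and all its monomials have degree at least two. Its coefficients involve only $\gamma$, population derivatives and $b\bmod d_\theta$. By Assumption 2 ii, they are the same in every epoch. For $b<d_\theta$, (B.2) holds with $\mathcal R_b=0$, because $\nu_b\ge\varrho^{d_\theta}$.

Since $\mathcal R_b=O(\nu_b^2)$, (B.1) and (B.2) give the first claim.

For the second, set $x_b^{[0]}=0$. For $l=1,\dots,J$, set $x_0^{[l]}=0$ and
$$x_b^{[l]}=(1-\gamma)x_{b-1}^{[l]}-\gamma H^{-1}G^{(b)}(\theta^\dagger)+\mathcal R_b(x^{[l-1]},X).$$
We claim that $\|x_b-x_b^{[l]}\|\le C\nu_b^{l+1}$. For $l=0$, this is Lemma 1. Suppose it holds for $l-1$. All arguments of $\mathcal R_b$ are then $O(\nu_b)$, so
$$\|\mathcal R_b(x,X)-\mathcal R_b(x^{[l-1]},X)\|\le C\nu_b\cdot\nu_b^l.$$
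Subtracting the recursion from (B.2) and applying (B.1) proves the claim for $l$.

Each $x_b^{[l]}$ is a polynomial in $X_1,\dots,X_b$ of bounded degree, without constant term. The sum of absolute coefficients is submultiplicative and $\sum_j(1-\gamma)^j<\infty$, so by induction on $l$ this sum is bounded uniformly in $b$. Take $\tilde h_b$ to be the degree-$J$ Taylor polynomial of $h(\theta^\dagger+\cdot)-h^\dagger$, evaluated at $x_b^{[J]}$. ∎

**Proof of Lemma 2.** By Proposition 1, w.o.p. both $h(\theta_b)-h^\dagger$ and $\tilde h_b$ are within $C\nu_b^2$ of $\sigma y_b$. Bounding the maximum in $\nu_b$ by a sum gives
$$\operatorname{avg}\nu_b^l\le\varrho^{\,l\cdot\mathrm{burn}}+\frac CL\sum_{b=1}^{\mathrm{burn}+L}\|X_b\|^l.\tag{B.3}$$
Lemma A1 i thus gives $\operatorname{avg}\nu_b^2\prec1/m$. It also gives $\nu_b\prec a$ for retained $b$.

Replace either sequence by $\sigma y_b$. The scaled mean changes by at most $C\sqrt n\operatorname{avg}\nu_b^2\prec a$. A sample standard deviation is $1$-Lipschitz in the root-mean-square distance, so $\hat\sigma_{kr}$ and $\tilde\sigma$ change by at most $C\sqrt m(\operatorname{avg}\nu_b^4)^{1/2}\prec a$. Lemma A1 iii now gives the result for any positive $\kappa<\min(\eta/2,\epsilon)$. ∎

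**Proof of Proposition 2.** Let $W_{kr}=\sqrt n(\bar h_{kr}-h^\dagger)/\hat\sigma_{kr}$, and let $Z$ be an independent standard normal. Then
$$\mathbb E\Psi_\alpha(h^\dagger)=\sum_k\frac{c_k}R\sum_r\mathbb P\big(W_{kr}+\tau_kZ\le-\zeta_\alpha\sqrt{1+\tau^2}\big).\tag{B.4}$$
Fix $A>J/2$, so that $n^{-A}\le\omega^J$. Fix an integer $D$ with $\kappa D\ge A+1$. Steps 1–3 concern one epoch, with $s=n/N$.

*Step 1: replace $W_{kr}$ by a polynomial.* Let $\mathcal T$ be the degree-$D$ Taylor polynomial of $(1+x)^{-1/2}$ at zero, and put
$$\tilde W=\frac{\sqrt n\,\tilde h}\sigma\,\mathcal T\Big(\frac{\tilde\sigma^2}{\sigma^2}-1\Big),\qquad \Delta=\tilde W-\Lambda,\qquad \bar\nu=(\operatorname{avg}\nu_b^{2J+2})^{1/2}.$$
By Proposition 1, w.o.p. $|\bar h_{kr}-h^\dagger-\tilde h|\le C\bar\nu$ and $|\hat\sigma_{kr}-\tilde\sigma|\le C\sqrt m\,\bar\nu$. Together with Lemma 2, this gives w.o.p.
$$|W_{kr}-\tilde W|\le C(1+|\Lambda|)(\sqrt n\,\bar\nu+n^{-A}),\qquad |\Delta|\le C(1+|\Lambda|)n^{-\kappa}.$$
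By (B.3) and Lemma A1 i, $\|\bar\nu\|_2\le C\omega^J/\sqrt m$. Rosenthal's inequality gives $\|\Lambda\|_l\le C_l$.

The function $\Phi(\cdot/\tau_k)$ is bounded and $C/\tau$-Lipschitz. By the Cauchy–Schwarz inequality, replacing each $W_{kr}$ by the corresponding $\tilde W$ changes (B.4) by at most
$$C\,\frac\Gamma\tau\,\sqrt{n/m}\;\omega^J.\tag{B.5}$$
Every fixed moment of $\Delta$ is bounded by a power of $n$. The exceptional event therefore contributes negligibly to its moments, and $\|\Delta\|_l\le C_ln^{-\kappa}$ for all $l$.

*Step 2: moments are polynomials in $s$.* Given the pool, the vectors $(z_i,(w_{ib})_b)$, $i\in I$, are iid, and their law does not depend on $N$. Each entry of $X_b$, and also $\Lambda/\sqrt n$, is the pool average $\bar Y$ of a centered function of these vectors.

Call a variable *admissible* if it is a linear combination, with coefficients free of $N$, of terms
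$$N^e\,\bar Y_1\cdots\bar Y_c,\qquad c>2e\ge0.$$
Sums and products of admissible variables are admissible. By Proposition 1, each term of $\tilde h$ contains at least one average. Each term of $\tilde\sigma^2$ contains one factor $N$ and at least two averages. Hence $\tilde W$, $\Lambda$ and $\Delta$ are admissible.

Grouping equal indices in the product of averages gives
$$\mathbb E[N^e\bar Y_1\cdots\bar Y_c]=N^{e-c}\sum_\Pi N(N-1)\cdots(N-|\Pi|+1)\prod_{\mathcal B\in\Pi}\mathbb E\prod_{j\in\mathcal B}Y_j.$$
The sum is over partitions $\Pi$ of $\{1,\dots,c\}$, and the last expectation involves a single vector. Partitions containing a singleton contribute zero. For the others, $|\Pi|\le c/2<c-e$. The expectation is therefore a polynomial in $1/N=s/n$ of degree at most $c$, with no constant term.

It follows that, for $j+l\ge1$, $\mathbb E[\Delta^j\Lambda^l]$ is a polynomial in $s$ that vanishes at zero. Its coefficients may depend on $n$, but its degree is bounded independently of $n$.

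*Step 3: expand the characteristic function.* By Step 1, for real $u$,
$$\mathbb Ee^{\mathrm iu\tilde W}=e^{-su^2/2}\sum_{j<D}\frac{(\mathrm iu)^j}{j!}f_j(\mathrm iu)+O(|u|^Dn^{-A-1}),\qquad f_j(t)=\mathbb E\big[\Delta^je^{t\Lambda-st^2/2}\big].$$
The $f_j$ are entire, because $\Lambda$ is bounded. We bound them on the disc $|t|\le n^{\epsilon/3}$.

Write $\Lambda=\sum_{i\in I}\chi_i$, where $\mathbb E\chi_i=0$, $\mathbb E\chi_i^2=s/N$ and $|\chi_i|\le Cn^{-\epsilon}$. On the disc, each factor $E_i=\exp(t\chi_i-st^2/(2N))$ is bounded by $C$. Taylor expansion gives
$$|\mathbb EE_i-1|\le C|t|^3n^{-\epsilon}/N\le C/N.$$

Expand all the averages in $\Delta^j$. This writes $\Delta^j$ as a linear combination of products, each involving a bounded number of indices $i$. The sum of the absolute coefficients, and the $L_1$ norm of each product, are at most $n^C$. For a given product, the factors $E_i$ with other indices are independent of it. Their expectations multiply to at most $(1+C/N)^N$ in modulus. Hence $|f_j|\le n^{C_1}$ on the disc, for a constant $C_1$ and all $j<D$.

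The Taylor coefficients of $f_j$ are
$$a_{jl}(s)=\sum_{0\le e\le l/2}\frac{(-s/2)^e}{e!\,(l-2e)!}\,\mathbb E[\Delta^j\Lambda^{l-2e}].$$
Cauchy's estimate gives $|a_{jl}(s)|\le n^{C_1-l\epsilon/3}$. Recall that $\log n/\tau=n^{o(1)}$. For a large enough fixed $D'$ and all $|u|\le\log n/\tau$, we obtain
$$\mathbb Ee^{\mathrm iu\tilde W}=e^{-su^2/2}\sum_{j<D}\sum_{l\le D'}\frac{(\mathrm iu)^{j+l}}{j!}a_{jl}(s)+O(|u|n^{-A}).\tag{B.6}$$
Here $a_{00}=1$. By Step 2, every other $a_{jl}$ in (B.6) is a polynomial in $s$ of bounded degree that vanishes at zero.

*Step 4: extrapolate and invert.* The law of $\tilde W$ depends on the epoch only through $k$, so write $\tilde W_k$. For large $n$, $K$ exceeds all the degrees in (B.6). Since $s_k+\tau_k^2=1+\tau^2$, (2) gives
$$\sum_kc_k\mathbb Ee^{\mathrm iu(\tilde W_k+\tau_kZ)}=e^{-(1+\tau^2)u^2/2}+O(\Gamma|u|n^{-A}),\qquad |u|\le\log n/\tau.$$
For all $u$, the left side has modulus at most $\Gamma e^{-\tau^2u^2/4}$. It is the Fourier transform of a signed measure of total mass one.

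By Fourier inversion, the uniform distance between the two distribution functions is at most the integral of the absolute difference of their transforms divided by $|u|$. The range $|u|>\log n/\tau$ contributes negligibly. Therefore
$$\sup_x\Big|\sum_kc_k\mathbb P(\tilde W_k+\tau_kZ\le x)-\Phi\Big(\frac x{\sqrt{1+\tau^2}}\Big)\Big|\le n^{-A+o(1)}.$$
Take $x=-\zeta_\alpha\sqrt{1+\tau^2}$ and combine with (3), (B.4) and (B.5). ∎

**Proof of Proposition 3.** Let $D_{kr}$ be the value of $\Lambda-\Lambda_0$ in epoch $(k,r)$. Given the pool,
$$D_{kr}=\sqrt n\sum_{i=1}^n\Big(\frac{\mathbf 1\{i\in I\}}{N_k}-\frac1n\Big)\psi(z_i)$$
is a sum of independent centered terms bounded by $Cn^{-\epsilon}$. Its variance is $s_k-1\le2\delta$. Bernstein's inequality gives
$$\mathbb P(|D_{kr}|>\sqrt\delta\,u_0)\le2e^{-u_0^2/5},$$
which is negligible. Work on the event that all $|D_{kr}|\le\sqrt\delta\,u_0$ and that Lemma 2 applies. The argument of $\Phi$ in term $(k,r)$ of $S_\alpha(u)$ is then
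$$\frac{(1+e_1)(\tau u-D_{kr})+e_2}{\tau_k},\qquad |e_1|+|e_2|\le Cn^{-\kappa}\log n,\tag{B.7}$$
where $e_1,e_2$ do not depend on $u$.

If $|u|\ge u_0$, then (B.7) has the sign of $u$ and modulus at least $u_0/2$, because $\sqrt\delta=o(\tau)$. Since $\Phi(-u_0/2)\le e^{-u_0^2/8}$ and $\sum_kc_k=1$, this proves i.

For ii, let $|u|\le u_0$ and define
$$\mathcal L_k(u,x)=\frac{\tau\,\varphi((\tau u-x)/\tau_k)}{\tau_k\,\varphi(u)},\qquad \bar{\mathcal L}_k(u,x)=\mathcal L_k(u,x)\,\mathbf 1\{|x|\le\sqrt\delta\,u_0\}.$$
By (3), $\mathcal L_k\le2e^{ux/\tau}$. Since $u_0^2\sqrt\delta/\tau=o(\log n)$, we get $\bar{\mathcal L}_k\le n^{o(1)}$. Its derivative in $u$ is also at most $n^{o(1)}$ in modulus. So is its total variation in $x$, because it is unimodal in $x$. Differentiating and using (B.7) gives
$$\frac{S_\alpha'(u)}{\varphi(u)}=\sum_k\frac{c_k}R\sum_r\bar{\mathcal L}_k(u,D_{kr})+O(n^{-\kappa/2}).\tag{B.8}$$
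For $k=0$, we have $D_{0r}=0$ and $\tau_0=\tau$, so $\bar{\mathcal L}_0(u,D_{0r})=1$. For $k\ge1$, the average over $r$ is compared with $1$ in three steps.

First, the $D_{kr}$, $r\le R$, are iid given the data. Apply Hoeffding's inequality on a grid in $u$ of mesh $1/n$. W.o.p., the average is within $Cn^{-\eta/4}$ of its conditional mean, uniformly in $u$.

Second, apply Höglund's theorem to the centered values of $\psi(z_i)$, with $f=N_k/n$. These values are bounded by $CT$. By (A.1), their mean square is $1+O(n^{-3\epsilon/4})$ w.o.p. Also $f(1-f)\ge\delta/(4K)=n^{-o(1)}$. So w.o.p. the conditional law of $D_{kr}$ is within Kolmogorov distance $Cn^{-3\epsilon/4}$ of the law of $D^\circ\sim\mathcal N(0,s_k-1)$. By the total variation bound, the conditional mean is within $n^{-\epsilon/2}$ of $\mathbb E\bar{\mathcal L}_k(u,D^\circ)$.

Third, $\tau_k^2+(s_k-1)=\tau^2$, so Gaussian convolution gives $\mathbb E\mathcal L_k(u,D^\circ)=1$. By the Cauchy–Schwarz inequality, truncation changes this by at most
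$$C\exp(2u_0^2\delta/\tau^2-u_0^2/8),$$
which is negligible.

Substituting in (B.8), with $\sum_kc_k=1$ and $\Gamma=n^{o(1)}$, proves ii. ∎

**Proof of Theorem 1.** By Lemma A2 with a small $\epsilon$, we may assume (T). Integrating Proposition 3 ii from either end shows that w.o.p., for $|u|\le u_0$,
$$S_\alpha(u)=\Phi(u)[1+O(n^{-\kappa'})]+O(\beta),\qquad 1-S_\alpha(u)=[1-\Phi(u)][1+O(n^{-\kappa'})]+O(\beta).$$
W.o.p., $\min(\xi,1-\xi)\ge n\beta$. The equation $S_\alpha(u)=\xi$ then has a unique solution $u_\alpha$, which lies in $(-u_0,u_0)$. Both $\Phi(u_\alpha)/\xi$ and $[1-\Phi(u_\alpha)]/(1-\xi)$ equal $1+O(n^{-\kappa'})$.

The derivative of $\log[\Phi/(1-\Phi)]$ is bounded away from zero, so $u_\alpha=\Phi^{-1}(\xi)+O(n^{-\kappa'})$. Hence w.o.p.
$$U_\alpha=h^\dagger+\frac\sigma{\sqrt n}\Big[\Lambda_0+\zeta_\alpha\sqrt{1+\tau^2}+\tau\Phi^{-1}(\xi)+O(n^{-\kappa'})\Big].\tag{B.9}$$

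As in Lemma A1 ii, $\sup_\Theta\|\nabla^2Q_n(\theta)-H(\theta)\|=o_p(1)$. Also $\nabla Q_n(\theta^\dagger)=O_p(n^{-1/2})$. Strong convexity and the first-order condition give
$$\sqrt n(\hat\theta_n-\theta^\dagger)=-\sqrt n\,H^{-1}\nabla Q_n(\theta^\dagger)+o_p(1).$$
Thus $\sqrt n[h(\hat\theta_n)-h^\dagger]=\sigma\Lambda_0+o_p(1)$. Together with (B.9) and $\tau\to0$, this proves the claim about $U_\alpha$. The claim about $\hat\sigma$ follows from Lemma 2.

Finally, Proposition 1, (B.3) and Lemma A1 give, w.o.p. in every epoch,
$$\sqrt n(\operatorname{avg}\theta_b-\theta^\dagger)=-\frac{\sqrt n}N\sum_{i\in I}H^{-1}\nabla q(z_i,\theta^\dagger)+O(n^{-\kappa}).$$
The leading term differs from its full-sample version by $O(\sqrt\delta)$ in $L_2$. Averaging over epochs proves the claim about $\bar\theta$. ∎

**Proof of Theorem 2.** Assume (T) first. Given the data and the run, the distribution function of $U_\alpha$ is
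$$\bar\Psi_\alpha(t)=\min\Big\{1,\ \sup_{t'\le t}\Psi_\alpha(t')\Big\}.$$
It is continuous, so $U_\alpha$ has no atoms.

By Proposition 3, w.o.p. $S_\alpha$ increases on $[-u_0,u_0]$ and is within $\beta$ of $0$ or $1$ outside that interval. On this event, $\sup_t|\bar\Psi_\alpha-\Psi_\alpha|\le2\beta$. Since $|\Psi_\alpha|\le\Gamma$ always, $\mathbb P(U_\alpha\le t)-\mathbb E\Psi_\alpha(t)$ is negligible, uniformly in $t$.

By Lemma 2, w.o.p. $\Psi_\alpha$ is Lipschitz with constant $C\Gamma\sqrt n/\tau$. Proposition 2 therefore gives, for every $t$,
$$|\mathbb P(t\le U_\alpha)-\alpha|\le n^{o(1)}\Big(\sqrt{n/m}\;\omega^J+\sqrt n\,|t-h^\dagger|\Big).\tag{B.10}$$
For fixed $\alpha$, (B.9) shows that $U_{\alpha/2}<U_{1-\alpha/2}$ w.o.p. Subtracting two instances of (B.10) gives the same bound for $|\mathbb P(U_{\alpha/2}\le t\le U_{1-\alpha/2})-(1-\alpha)|$.

Now drop (T) and fix a small $\epsilon>0$. Apply these bounds to the conditioned law of Lemma A2, taking $t$ to be the original target. The change of target satisfies
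$$\sqrt n\,|h(\theta^\dagger)-h(\theta_T^\dagger)|\le C\sqrt n\,T^{1-p}\le Cn^{1-p/2+p\epsilon}.$$
Returning to the original law changes each probability by at most $nMT^{-p}=Mn^{1-p/2+p\epsilon}$. The algorithm does not depend on $\epsilon$, and $\epsilon$ can be taken arbitrarily small. This proves the theorem. ∎

**Proof of Theorem 3.** Let $e_n$ be the supremum in the statement.

*A comparison inequality.* Fix $h$. Suppose that for each $|\mu|\le1$ there are two laws $\mathbb P_\mu,\mathbb P'_\mu$ of the sample with the following properties.

- They are finite mixtures of problems in $\mathcal M$, with targets $\mu$ and $\mu+\Delta$ respectively, where $0<\Delta\le n^{-1/2}$.
- Their total variation distance is at most $t_n$.
- Under $\mathbb P_\mu$, the first coordinates are iid $\mathcal N(\mu,1)$. They are independent of the second coordinates, whose law is free of $\mu$.

The definition of $e_n$ gives
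$$\mathbb P_\mu(\mu\le U<\mu+\Delta)\le2e_n+t_n.$$
Let $\bar z_1$ be the sample mean of the first coordinates. By uniform tightness, there is $C_0$ such that $\{|U|+|\bar z_1|\le C_0/\sqrt n\}$ has $\mathbb P_0$-probability at least $1/2$. On this event, the likelihood ratio $d\mathbb P_\mu/d\mathbb P_0=\exp(n\mu\bar z_1-n\mu^2/2)$ is bounded below for $|\mu|\le(C_0+1)/\sqrt n$. That range contains $(U-\Delta,U]$. Integrating the last display over the range yields
$$2e_n+t_n\ge c_*\sqrt n\,\Delta,\tag{B.11}$$
where $c_*>0$ depends only on $C_0$.

*Moments.* Take $g=0$, and let $\mathbb P_\mu$ sample from $\mathcal N((\mu,0),I)$. Put $x=2\sqrt n/c_*$. Under $\mathbb P'_\mu$, add $x$ to the first coordinate of each observation, independently with probability $x^{-p}$. The $p$th moment stays bounded, $\Delta=x^{1-p}$, and we may take $t_n=nx^{-p}$. Then (B.11) gives $2e_n\ge nx^{-p}$, which is of order $n^{1-p/2}$.

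*Smoothness.* Fix $\epsilon>0$ and put
$$x=n^{-1/2-\epsilon},\qquad \Delta=(x/\pi)^{J+1},\qquad g(y)=\frac\Delta2\,[1-\cos(\pi y/x)].$$
The derivatives of $g$ up to order $J+1$ are bounded by one. Also, $g(jx)$ equals $0$ for even $j$ and $\Delta$ for odd $j$.

Fix an integer $l\ge1$. Mix the laws $\mathcal N((\mu,jx),I)^{\otimes n}$, $0\le j\le l$, with weights $2^{1-l}\binom lj$. Use even $j$ for $\mathbb P_\mu$ and odd $j$ for $\mathbb P'_\mu$. By sufficiency of the sample mean, their total variation distance is at most the $L_1$ norm of an $l$th finite difference of $\varphi$ with step $\sqrt n\,x=n^{-\epsilon}$. So we may take $t_n=\|\varphi^{(l)}\|_1n^{-l\epsilon}$. For large $l$, (B.11) gives $e_n\ge n^{-J/2-(J+1)\epsilon}/C$.

Since $\epsilon$ is arbitrary, the two bounds prove the theorem. ∎
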